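# Verifying Locally: A Nearly Lossless Composition Rule for Product Sub-Simulation Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much is lost when a sub-simulation relation between an uncertain stochastic network and its abstraction is certified one subsystem at a time. The existing rule, $\delta=1-\prod_i(1-\delta^i)$, can return a value near one although the best network error is near zero. We give a rule that uses two numbers per subsystem, contains the existing rule, and allows arbitrary local relations and independent noise distributions. Our main result is a converse for product relations, products of compact uncertainty sets, and kernels that are continuous in total variation. If some parameter-independent refinement of a network of $N$ subsystems, even a centralized one, has a small one-step error $\delta$, then local certificates yield the error
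$$O\Big(\delta\sqrt{\min\{N,\ \log(1/\delta)/\log\log(1/\delta)\}}\Big).$$
In the worst case, no local refinement achieves a better order. The square-root factor disappears if the parameters are known or the relations are graphs of maps, such as the identity. We also give certificates for Gaussian mixture noise and evaluate the rule on a ring network.

## I. Introduction

Consider a fleet of vehicles, each with a slightly inaccurate model. A controller designed for the models has to be transferred to the real vehicles without knowing their parameters. A central unit could use the whole fleet to compensate for the mismatch, whereas a scalable design must treat each vehicle separately. How much of the guarantee does this cost?

Approximate simulation relations [3] quantify such a transfer by an output error $\varepsilon$ and a one-step probability error $\delta$. Sub-simulation relations (SSRs) [2] extend them to parametric uncertainty. Schön, van Huijgevoort, Haesaert, and Soudjani [1, Thm. 1] showed, for identity relations and Gaussian mixture noise, that local SSRs induce a network SSR with
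$$\varepsilon=\sum_i\varepsilon^i,\qquad \delta=1-\prod_i(1-\delta^i).\tag{1}$$
Lavaei *et al.* [4] had obtained this rule for known models and general relations. The rule has two limitations. First, small errors accumulate linearly in the number of subsystems. Second, it has no converse that is uniform in the network size: it can fail on networks that have very accurate abstractions (Sec. V).

Recent compositional results treat moment-based bisimulation under incremental stability [5] and exact simulation of parametric probabilistic automata [6]. We know of no result that compares a compositional $\delta$ with the best centralized one. The closest work concerns the total variation distance between two fixed product measures. Kontorovich [7] showed that the marginal distances do not determine it, and Avital *et al.* [8] characterized it up to absolute constants. This covers identity relations, where the state mapping is forced. For general relations, a centralized mapping can correlate the subsystems, so one of the two measures is no longer a product.

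In this work, we improve [1, Thm. 1] in three steps.

- Thm. 1 gives a rule in which part of each local error accumulates in the Euclidean norm. It contains (1).
- Thm. 2, the main result, shows that on product relations this rule matches every centralized refinement up to a factor bounded independently of $N$. It assumes a product of compact uncertainty sets and kernels continuous in total variation.
- Thm. 3 shows that the order of this factor is optimal among all local refinements, however they are analyzed.

Thm. 1 is elementary. Its pairing of a failure probability with a divergence follows approximate concentrated differential privacy [9]. Optimizing over parameter-independent kernels goes back to Le Cam [10], and combining local dual solutions into a global one is used, for instance, in [11]. The example behind Thm. 3 resembles privacy amplification by shuffling [12].

Sec. II states the problems and Sec. III solves them. Sec. IV treats Gaussian mixtures, and Sec. V contains a case study. All proofs are in the appendix.

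## II. Preliminaries and Problem Statement

State, input, and output spaces are Polish. Maps, kernels, and relations are Borel. We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{TV}$ for total variation distance, and $p\wedge q$ for the largest measure below both $p$ and $q$. For a probability measure $p$ and a sub-probability measure $q$ on $\mathbb X$, let
$$\mathsf d(p,q):=\sup_B\big(p(B)-q(B)\big)=1-(p\wedge q)(\mathbb X).$$
The letters $c,C$ denote positive absolute constants that may change between occurrences.

### A. Networks of uncertain systems

Subsystem $\mathbf M^i(\theta^i)$, $i=1,\dots,N$, is a general Markov decision process with state space $\mathbb X^i$, output map $h^i$, and transition kernel $\mathbf t^i(\cdot|x^i,u^i;\theta^i)$. Its input $u^i$ has an external part $u^{ii}$ and an internal part $u^{-i}$, which consists of outputs of other subsystems. The interconnection graph is arbitrary.

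The noises are independent, so the network $\mathbf M(\theta)$ has the kernel $\mathbf t=\bigotimes_i\mathbf t^i$. As in [1], the unknown parameter lies in $\Theta=\prod_i\Theta^i$.

Abstractions $\widehat{\mathbf M}^i$ with known kernels $\hat{\mathbf t}^i$ form a network $\widehat{\mathbf M}$ in the same way. We fix relations $\mathcal R^i\subset\hat{\mathbb X}^i\times\mathbb X^i$ and denote their product by $\mathcal R$. The following is assumed throughout.

**Assumption 1.** *The initial states are in $\mathcal R$. States related by $\mathcal R^i$ have outputs at distance at most $\varepsilon^i$. The network output metric is at most the sum of the local ones.*

Related network states thus have outputs within $\varepsilon:=\sum_i\varepsilon^i$, and it remains to bound $\delta$.

### B. Refinements and sub-simulation relations

A *context* is a triple $z=(\hat x,x,\hat u)$ with $(\hat x,x)\in\mathcal R$ and an abstract external input $\hat u$. A *refinement* consists of an interface function $\mathbf i(z)$, which selects the concrete external input, and a state mapping $\mathbf s(d\hat x_+|x_+,z)$. Neither depends on $\theta$. The next states have the joint law
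$$\mu_{z,\theta}(d\hat x_+\times dx_+)=\mathbf s(d\hat x_+|x_+,z)\,\mathbf t(dx_+|x,\mathbf i(z);\theta).$$
The next definition combines [2, Defs. 5–7].

**Definition 1 (SSR).** *A refinement establishes an $(\varepsilon,\delta)$-SSR if, for all $z$ and $\theta$, there is a measure $v\le\mu_{z,\theta}$ that is carried by $\mathcal R$, has mass at least $1-\delta$, and has $\hat{\mathbb X}$-marginal at most $\hat{\mathbf t}(\cdot|\hat x,\hat u)$. The least such $\delta$ is the error of the refinement.*

Let $q_{z,\theta}(B):=\mu_{z,\theta}(\mathcal R\cap(B\times\mathbb X))$. The condition is equivalent to
$$\mathsf d\big(\hat{\mathbf t}(\cdot|\hat x,\hat u),\,q_{z,\theta}\big)\le\delta .\tag{2}$$
Indeed, the marginal of $v$ lies below $q\wedge\hat{\mathbf t}$. This marginal is attained by restricting $\mu$ to $\mathcal R$ and multiplying by $d(q\wedge\hat{\mathbf t})/dq$, which can be done measurably in $z$.

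Each context determines *local contexts* $z^i=(\hat x^i,x^i,\hat u^i,u^{-i})$. A refinement is *local* if it is a product of interfaces $\mathbf i^i(z^i)$ and state mappings $\mathbf s^i(d\hat x^i_+|x^i_+,z^i)$. Thus a subsystem may read its own internal inputs. We define $q^i_{z^i,\theta^i}$ in the same way as $q_{z,\theta}$.

### C. Problem statement

**Problem 1.** *Find certificates for individual subsystems, and a rule for combining them, that give a local refinement of the network with a guaranteed error.*

**Problem 2.** *Determine the worst-case ratio between the best error so guaranteed and the error of an arbitrary refinement.*

## III. Tilted Sub-Simulation Relations for Networks of Uncertain Systems

### A. Certificates on subsystem level

Probability that leaves a local relation is lost for the whole network. A slight reweighting of the abstract transition is much less harmful. We record these two errors separately.

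**Definition 2 (Tilted SSR).** *A pair $(\mathbf i^i,\mathbf s^i)$ establishes a $(\delta^i,\kappa^i)$-tilted SSR, with $\delta^i(z^i)\in[0,1]$ and $\kappa^i(z^i)\ge0$, if for all $z^i$ and $\theta^i$ there is a probability density $r$ with respect to $\hat{\mathbf t}^i=\hat{\mathbf t}^i(\cdot|\hat x^i,\hat u^i)$ such that*
$$\mathsf d\big(r\hat{\mathbf t}^i,\,q^i_{z^i,\theta^i}\big)\le\delta^i(z^i),\qquad \int(r-1)^2\,d\hat{\mathbf t}^i\le\kappa^i(z^i)^2 .$$

The tilt $r$ may depend on $\theta^i$, since the controller never uses it. Setting $\kappa^i=0$ gives an ordinary SSR.

### B. Composition on network level

**Theorem 1 (Composition).** *If every subsystem has a $(\delta^i,\kappa^i)$-tilted SSR, then the resulting local refinement establishes an $(\varepsilon,\delta_{\rm comp})$-SSR for the network, where*
$$\delta_{\rm comp}=\sup_z\Big[1-\prod_i\big(1-\delta^i(z^i)\big)+\Big(\tfrac12\sum_i\kappa^i(z^i)^2\Big)^{1/2}\Big].\tag{3}$$

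The converse needs some regularity.

**Assumption 2.** *Each $\Theta^i$ is a compact metric space. The kernels $\mathbf t^i$ and $\hat{\mathbf t}^i$ are jointly continuous in their arguments with respect to total variation.*

This holds for finite models. It also holds for continuous dynamics with additive nondegenerate Gaussian mixture noise, parametrized continuously over a compact set. Define
$$\ell(N,\delta):=\min\big\{N,\ \min\{k\ge1\text{ integer}:k^k\ge1/\delta\}\big\}.$$
The inner minimum is asymptotic to $\log(1/\delta)/\log\log(1/\delta)$ as $\delta\to0$. For example, $\ell\le10$ for every $N$ if $\delta\ge10^{-10}$.

**Theorem 2 (Converse).** *Let Asm. 2 hold, and suppose that some refinement, not necessarily local, has error at most $\delta\in(0,1)$. Then there are tilted SSRs on the relations $\mathcal R^i$ with*
$$\delta_{\rm comp}\le C\,\delta\sqrt{\ell(N,\delta)} .\tag{4}$$
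*If all $\Theta^i$ are singletons, or if all $\mathcal R^i$ are graphs of maps $\mathbb X^i\to\hat{\mathbb X}^i$, they can be chosen with $\delta_{\rm comp}\le C\delta$.*

The constant is absolute, and we have not tried to evaluate it. The last case includes the identity relations of [1], where it can also be deduced from [8].

The subsystems need to share only one number $\tau$ to find their certificates. For each local context and input, subsystem $i$ then solves the convex problem (6) of the appendix, which involves only its own model.

### C. The price of local refinement

**Theorem 3 (Sharpness).** *For every $N\ge4$ and $0<\delta<6^{-6}$, there is a network of $N$ finite subsystems with $|\Theta^i|\le2$, together with abstractions and relations, for which some refinement has error at most $\delta$, while every local refinement has error at least*
$$\tfrac1{44}\,\delta\sqrt{\ell(N,\delta)} .$$
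*The lower bound persists if the local state mappings share a random seed.*

Thms. 2 and 3 solve Prob. 2 up to an absolute constant. They also locate the source of the loss. With known models, centralization gains only a constant factor, but one unknown bit per subsystem can make the gain unbounded.

## IV. Tilted Sub-Simulation Relations for Gaussian Mixture Models

We now return to the models of [1] and omit the index $i$. Let
$$x_+=f(x,u;\theta)+w,\qquad w\sim\sum_{k=1}^K\pi_k\,\mathcal N(\mu_k,\Sigma_k),\quad\Sigma_k\succ0 .$$
The nominal model has parameter $\hat\theta$, weights $\hat\pi_k>0$, means $\hat\mu_k$, and the same covariances. The relation is the identity, and the abstract and concrete internal inputs agree. A standard chi-square estimate gives the following certificate.

**Proposition 1 (Gaussian mixtures).** *The interface $u=\hat u$ and the state mapping $\hat x_+=x_+$ establish a $(0,\kappa)$-tilted SSR with*
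$$\kappa(x,u)^2=\sup_{\theta}\sum_{k=1}^K\frac{\pi_k^2}{\hat\pi_k}\exp\big(b_k^\top\Sigma_k^{-1}b_k\big)-1,$$
*where $b_k=\mu_k-\hat\mu_k+f(x,u;\theta)-f(x,u;\hat\theta)$.*

## V. Case Study

Consider the ring
$$x^i_+=0.5x^i+0.3x^{i-1}+u^{ii}+\theta^i+w^i,\qquad w^i\sim\mathcal N(0,1),\quad|\theta^i|\le a,$$
with nominal parameters $\hat\theta^i=0$ and identity relations. Let $\mathrm{cdf}$ be the standard normal distribution function.

The least ordinary local error is $2\,\mathrm{cdf}(a/2)-1$, and the least network error is $2\,\mathrm{cdf}(a\sqrt N/2)-1$. Prop. 1 gives $(\kappa^i)^2=e^{a^2}-1$. For $a=0.01$, the formulas take the following values.

| $N$ | Rule (1) | Rule (3) | Least network error |
|---|---|---|---|
| 10 | 0.039 | 0.022 | 0.013 |
| 100 | 0.330 | 0.071 | 0.040 |
| 1000 | 0.982 | 0.224 | 0.126 |

If $a=a_0/\sqrt N$ and $N\to\infty$, rule (1) tends to one while the least error stays below $a_0$. Hence no statement like (4) holds for (1).

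Rule (3) also handles discretization directly. Round the nominal next state to a grid of spacing $\Delta$, relate states with $|\hat x^i-x^i|\le\Delta/2$, and use rounding as the state mapping. The two means differ by at most $a+0.4\Delta$, and rounding does not increase chi-square divergence. We may therefore take $\delta^i=0$ and $(\kappa^i)^2=e^{(a+0.4\Delta)^2}-1$.

## VI. Conclusion

We extended the composition rule for SSRs and, under Asm. 2, determined the exact order of the worst-case loss of local refinement. The comparison concerns one-step errors on a fixed product relation with a product uncertainty set. Extending it to shared parameters, or to refinements that learn the parameter over time, is left open.

## Appendix

### A. Proof of Thm. 1

Fix $z$ and $\theta$, and let $\tilde p=\bigotimes_i r^i\hat{\mathbf t}^i$. The refinement is local, so $q=\bigotimes_iq^i$. The measure $\bigotimes_i(r^i\hat{\mathbf t}^i\wedge q^i)$ lies below both $\tilde p$ and $q$. Hence $\mathsf d(\tilde p,q)\le1-\prod_i(1-\delta^i)$.

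Relative entropy is additive over products and is at most the chi-square divergence. Pinsker's inequality therefore gives $\mathrm{TV}(\hat{\mathbf t},\tilde p)^2\le\frac12\sum_i(\kappa^i)^2$. The claim follows from (2) and $\mathsf d(\hat{\mathbf t},q)\le\mathrm{TV}(\hat{\mathbf t},\tilde p)+\mathsf d(\tilde p,q)$. ∎

### B. Proof of Thm. 2

We describe the best local certificate by a convex problem. We then combine the local dual solutions into a bounded test that applies to every centralized refinement.

**Step 1: The local problem.** Fix $\tau\in(0,\frac12]$. For a probability measure $\hat p$, with expectation $\hat{\mathbb E}$, and a sub-probability measure $q$, define
$$J(\hat p,q):=\sup\Big\{1-\int(1+\beta)\,dq-\tau\hat{\mathbb E}\beta^2\ :\ |\beta|\le1,\ \hat{\mathbb E}\beta=0\Big\}.\tag{5}$$
One may set $\beta=-1$ on a $\hat p$-null set. Thus $J$ is unchanged if $q$ is replaced by its absolutely continuous part $L\hat p$.

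The function $J$ is nonnegative, and it is convex and nonincreasing in $q$. It is also $C$-Lipschitz in both arguments for total variation. To see this for a change from $\hat p$ to $\hat p'$, replace $\beta$ by $(\beta-b)/(1+|b|)$, where $b=\int\beta\,d\hat p'$.

**Lemma 1.** *There is a probability density $r\le2$ with respect to $\hat p$ such that*
$$\mathsf d(r\hat p,q)+\frac{1}{4\tau}\hat{\mathbb E}(r-1)^2\le J(\hat p,q).$$

*Proof.* Let $\beta$ be $(b-L)/(2\tau)$ clipped to $[-1,1]$. By continuity, we can choose $b\geq0$ with $\hat{\mathbb E}\beta=0$. Put
$$r=1-2\tau\beta,\qquad \xi=b-L-2\tau\beta,\qquad a=1-\hat{\mathbb E}L\ge0 .$$
Since $\beta\xi=|\xi|$, inserting $\beta$ in (5) gives $J\ge a+\hat{\mathbb E}|\xi|+\tau\hat{\mathbb E}\beta^2$. Moreover, $r-L=a+\xi-\hat{\mathbb E}\xi$, so
$$\mathsf d(r\hat p,q)=\hat{\mathbb E}(r-L)_+\le a+\tfrac12\hat{\mathbb E}|\xi-\hat{\mathbb E}\xi|\le a+\hat{\mathbb E}|\xi| .$$
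Finally, $\hat{\mathbb E}(r-1)^2=4\tau^2\hat{\mathbb E}\beta^2$. ∎

Fix a local context and an external input. Write $p^i_\theta$ and $\hat p^i$ for the concrete and abstract next-state laws. Until Step 6, $x$ and $\hat x$ denote next states. For a kernel $s$, let $q^i_{\theta,s}$ be the $\hat x^i$-marginal of $p^i_\theta\otimes s$ restricted to $\mathcal R^i$. The local problem is
$$D_i:=\inf_s\ \sup_{\theta\in\Theta^i}J(\hat p^i,q^i_{\theta,s}).\tag{6}$$

Steps 2–5 prove the following lemma. In it, $\ell=\ell(N,\delta)$ in general, and $\ell=1$ in the two special cases of Thm. 2.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Suppose a kernel $\mathbf s$ satisfies $\mathsf d(\bigotimes_i\hat p^i,q_{\theta,\mathbf s})\le\delta$ for all $\theta\in\Theta$, where $q_{\theta,\mathbf s}$ is formed from $\bigotimes_ip^i_{\theta^i}$ and $\mathcal R$. If $\tau=C_0\delta\sqrt\ell\le\frac12$, then $\sum_iD_i\le\tau$.*

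By Asm. 2 and the Lipschitz property of $J$, finite subsets of $\Theta^i$ approximate $D_i$ arbitrarily well. We may therefore assume that each $\Theta^i$ is finite. By enlarging $C_0$, we may also assume that $\delta$ is below any given absolute constant.

**Step 2: Local dual solutions.** We omit the index $i$ in this step. Fan's theorem [13] states that $\max_y\inf_s=\inf_s\max_y$ if $y$ ranges over a compact convex set, $s$ ranges over a convex set, and the payoff is concave and upper semicontinuous in $y$ and convex in $s$. Apply it to
$$1-\sum_\theta\hat{\mathbb E}\big[(\lambda_\theta+\psi_\theta)L_{\theta,s}\big]-\tau\sum_\theta\hat{\mathbb E}\psi_\theta^2/\lambda_\theta .$$
Here $\lambda$ is a probability vector, $|\psi_\theta|\le\lambda_\theta$, $\hat{\mathbb E}\psi_\theta=0$, and $0/0=0$. The pairs $(\lambda,\psi)$ form a convex weak-$*$ compact set, and the payoff is affine in $s$. Concavity and upper semicontinuity follow from
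$$\hat{\mathbb E}\psi^2/\lambda=\sup_{f\text{ bounded}}\big(2\hat{\mathbb E}\psi f-\lambda\hat{\mathbb E}f^2\big).$$

Take a maximizer and Borel versions of $\beta_\theta=\psi_\theta/\lambda_\theta$ with values in $[-1,1]$. Set $V=\sum_\theta\lambda_\theta\hat{\mathbb E}\beta_\theta^2$. Then
$$\sup_s\sum_\theta\lambda_\theta\hat{\mathbb E}\big[(1+\beta_\theta)L_{\theta,s}\big]=1-g,\qquad g:=D+\tau V\ge0.\tag{7}$$

Draw $\theta\sim\lambda$ and $x\sim p_\theta$. Let $\bar p$ be the law of $x$, let $\lambda(\theta|x)$ be the posterior, and put
$$m(x,\hat x)=\sum_\theta\lambda(\theta|x)\beta_\theta(\hat x).$$
Call a sub-probability kernel $s$ *admissible* if $\bar p\otimes s$ is carried by $\mathcal R$ and its $\hat x$-marginal is absolutely continuous with respect to $\hat p$.

Deleting the mass outside $\mathcal R$ and on a suitable $\hat p$-null set makes any kernel admissible without changing the $L_{\theta,s}$. Conversely, completing a sub-probability kernel can only increase them. So the supremum in (7) may be taken over admissible kernels.

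Define $\alpha(x)\in[-1,1]$ by the essential supremum under $\bar p$,
$$1+\alpha(x):=\operatorname*{ess\,sup}_{s\text{ admissible}}\int\big(1+m(x,\hat x)\big)\,s(d\hat x|x).$$
We claim that
$$\mathbb E\alpha=-g,\qquad \mathbb E\alpha^2\le2V+D.\tag{8}$$
Admissible kernels can be pasted along Borel sets of $x$. The family of integrals is therefore directed upward, and (7) gives the first claim.

For the second, let $\zeta>0$ and choose an admissible $s$ with $J(\hat p,q_{\theta,s})\le D+\zeta$ for all $\theta$. Let $U=\beta_\theta(\hat x)$ when $s$ produces an output $\hat x$, and $U=-1$ on its missing mass. Then $\mathbb E[U|x]\le\alpha$, and (5) gives $\mathbb EU\ge-g-\zeta$. Hence
$$\mathbb E\alpha^2\le\mathbb E\big(\mathbb E[U|x]\big)^2+2\zeta\le\mathbb EU^2+2\zeta .$$
With $r_\theta\le2$ from Lemma 1,
$$\begin{aligned}\mathbb EU^2&=\sum_\theta\lambda_\theta\big(\hat{\mathbb E}[\beta_\theta^2L_{\theta,s}]+1-\hat{\mathbb E}L_{\theta,s}\big)\\&\le\sum_\theta\lambda_\theta\big(\hat{\mathbb E}[\beta_\theta^2r_\theta]+\hat{\mathbb E}(r_\theta-L_{\theta,s})_+\big)\le2V+D+\zeta .\end{aligned}$$
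Letting $\zeta\to0$ proves (8).

**Step 3: A test function.** We need a function that commutes with averaging independent coordinates, and is monotone and bounded on a Euclidean ball.

**Lemma 3.** *There are absolute constants $c_0\in(0,\frac12]$, $c$, and $C$ such that, for every $N$, some $\Phi:\mathbb R^N\to\mathbb R$ has the following properties.*

1. *It is affine in each coordinate, and $\Phi(0)=0$.*
2. *$|\Phi(y)|\le Ce^{2\|y\|^2}$ for all $y$.*
3. *If $\|y\|\le c_0$, then $\partial_i\Phi(y)\ge c/(1+S^2)$ for all $i$, where $S=\sum_jy_j$.*

*Proof.* Let
$$\rho(t)=\int_0^1(1-\xi)^2\cos(\xi t)\,d\xi=\frac{2(t-\sin t)}{t^3},\qquad\varphi(t)=\int_0^t\rho .$$
We have $c\le(1+t^2)\rho(t)\le C$. The entire function $\varphi$ and all its derivatives are bounded on $\mathbb R$ by one constant.

For $n\ge1$, the function $\xi^n(1-\xi)^2$ vanishes at both endpoints. Two integrations by parts give $|\rho^{(n)}(t)|\le Cn^2/t^2$. Together with $|\rho^{(n)}|\le1$, this yields $|\rho^{(n)}|\le Cn^2\rho$.

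Define
$$\Phi(y)=\Big[\prod_i\Big(1+y_i\frac d{dt}\Big)\varphi\Big](0).$$
Property 1 is immediate. For complex $\omega$, write
$$\prod_i(1+y_i\omega)=e^{S\omega}\sum_{n\ge0}R_n\omega^n,\qquad R_0=1 .$$
Since $|(1+w)e^{-w}|\le e^{|w|^2/2}$ for complex $w$, Cauchy's estimate gives $|R_n|\le e^{\|y\|^2a^2/2}a^{-n}$ for every $a>0$. Multiplying the absolutely convergent series and using Taylor's formula, we get
$$\Phi(y)=\sum_{n\ge0}R_n\varphi^{(n)}(S).$$
The choice $a=2$ proves property 2.

Likewise, $\partial_i\Phi(y)=\sum_nR'_n\rho^{(n)}(S-y_i)$, where the $R'_n$ belong to the product without factor $i$. If $\|y\|\le c_0$, the choice $a=1/c_0$ gives
$$\partial_i\Phi(y)\ge\rho(S-y_i)\Big(1-C\sum_{n\ge1}n^2c_0^n\Big).$$
This proves property 3 for small $c_0$. ∎

For $Q\ge1$, put
$$\eta=c_0/\sqrt Q,\qquad\bar\Phi(y)=\Phi(\eta y)\mathbf 1\{\|y\|^2\le Q\}.$$
Then $|\bar\Phi|\le C$. If a random vector $Z\in[-1,1]^N$ has independent coordinates and $\mathbb E\|Z\|^2\le Q$, then
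$$\big|\mathbb E\bar\Phi(Z)-\Phi(\eta\,\mathbb EZ)\big|\le C\,\mathbb P(\|Z\|^2>Q).\tag{9}$$
Indeed, by properties 1 and 2 the left side is at most $C\,\mathbb E[e^{\|Z\|^2/Q};\|Z\|^2>Q]$. As in [14], stop at the first index where the partial sum of the $Z_i^2$ exceeds $Q$. That partial sum is at most $2Q$. The later coordinates are independent of it and contribute a factor of at most $\prod_i(1+2\mathbb EZ_i^2/Q)\le e^2$. This proves (9).

**Step 4: Proof of Lemma 2 in general.** Let
$$D=\sum_iD_i,\qquad V=\sum_iV_i,\qquad\nu=2V+D,\qquad Q=6\ell(1+\nu).$$
Draw $\theta\sim\bigotimes_i\lambda^i$, then $x\sim\bigotimes_ip^i_{\theta^i}$, then $\hat x\sim\mathbf s(\cdot|x)$. Draw $\tilde x\sim\bigotimes_i\hat p^i$ independently. Define vectors in $[-1,1]^N$ by
$$Y_i=\beta^i_{\theta^i}(\hat x^i),\quad\tilde Y_i=\beta^i_{\theta^i}(\tilde x^i),\quad A_i=\alpha^i(x^i),\quad M_i=m^i(x^i,\hat x^i).$$
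We record four facts.

*(a) Independence.* Each of $\tilde Y$ and $A$ has independent coordinates. By (8), their means are $0$ and $-g=-(g_i)_i$, and both have expected squared norm at most $\nu$. Because $\mathbf s$ does not depend on $\theta$, the $\theta^i$ are independent given $(x,\hat x)$, with laws $\lambda^i(\cdot|x^i)$. So, given $(x,\hat x)$, the vector $Y$ has independent coordinates and mean $M$.

*(b) Closeness.* Given $\theta$, the law of $\hat x$ dominates $q_{\theta,\mathbf s}$. It is therefore within $\delta$ of $\bigotimes_i\hat p^i$ in total variation. Hence the laws of $Y$ and $\tilde Y$ are within $\delta$.

*(c) Domination.* Choose a $\bigotimes_i\hat p^i$-null set carrying the singular parts of all $q_{\theta,\mathbf s}$. Let $E$ be the event that $(\hat x,x)\in\mathcal R$ and that $\hat x$ avoids this set. Then $\mathbb P(E)\ge1-\delta$, and $M\le A$ coordinatewise almost surely on $E$.

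Indeed, suppose $E\cap\{M_i>A_i\}$ had positive probability. Disintegrate the law of $(x^i,\hat x^i)$ on this event as $(f\bar p^i)\otimes s$, with $s=0$ where $f=0$. The measure $\bar p^i\otimes s$ has the same null sets, so $s$ is admissible. But $\int(1+m^i)\,ds>1+\alpha^i$ almost everywhere on $\{f>0\}$, contradicting the definition of $\alpha^i$.

*(d) Tails.* For $Z=\tilde Y$ and $Z=A$, we have $\mathbb P(\|Z\|^2>Q/2)\le\delta$. If $\ell=N$, the event is empty. Otherwise, Chernoff's bound gives $(2e\nu/Q)^{Q/2}\le\ell^{-\ell}\le\delta$. By (b), $\mathbb P(\|Y\|^2>Q/2)\le2\delta$.

Let $W=\mathbb E[\|Y\|^2|x,\hat x]$. The conditional variance of $\|Y\|^2$ is at most $W$. On $\{W>Q\}$, Chebyshev's inequality gives $\mathbb P(\|Y\|^2>Q/2\,|\,x,\hat x)\ge1-4/W\ge\frac13$. Thus $\mathbb P(W>Q)\le6\delta$.

Now consider the event $G=E\cap\{W\le Q\}\cap\{\|A\|^2\le Q\}$. It depends only on $(x,\hat x)$ and has probability at least $1-8\delta$. On $G$, we have $\|M\|^2\le W\le Q$, so the segment from $\eta M$ to $\eta A$ lies in the ball of radius $c_0$. Property 3 and (c) give $\Phi(\eta M)\le\bar\Phi(A)$. Applying (9) conditionally, we obtain on $G$
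$$\mathbb E[\bar\Phi(Y)|x,\hat x]\le\bar\Phi(A)+C\,\mathbb P(\|Y\|^2>Q\,|\,x,\hat x).$$
Take expectations and use (b), (d), and $|\bar\Phi|\le C$. This gives
$$\mathbb E\bar\Phi(\tilde Y)\le\mathbb E\bar\Phi(A)+C\delta .$$
Applying (9) to $\tilde Y$ and $A$, we conclude that $\Phi(0)-\Phi(-\eta g)\le C\delta$.

On the other hand, $g\ge0$ and $\|g\|^2\le\mathbb E\|A\|^2\le Q$. Integrating property 3 along the segment from $-\eta g$ to $0$ gives
$$\Phi(0)-\Phi(-\eta g)\ge c\arctan\Big(\eta\sum_ig_i\Big).$$
Since $\delta$ is small, there is an absolute constant $C_1$ with
$$D+\tau V=\sum_ig_i\le C_1\delta\sqrt{\ell(1+\nu)} .\tag{10}$$
If $C_0\ge2C_1$, the right side is at most $\frac\tau2(1+V+D)$. Hence $D\le\tau$.

**Step 5: Proof of Lemma 2 in the special cases.** First let all $\Theta^i$ be singletons. Then $Y=M$, so $Y\le A$ almost surely on $E$. Define
$$\gamma_i(t)=\mathbb P(\tilde Y_i>t)-\mathbb P(A_i>t),\qquad f_i(y)=\int_0^y\mathbf 1\{\gamma_i(t)>0\}\,dt .$$
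Put $g_i'=\int(\gamma_i)_+\ge\int\gamma_i=g_i$. Each $f_i$ is nondecreasing and 1-Lipschitz. For every continuously differentiable $\chi$,
$$\mathbb E\chi(f_i(\tilde Y_i))-\mathbb E\chi(f_i(A_i))=\int_{-1}^1\chi'(f_i(t))\,\gamma_i(t)_+\,dt .\tag{11}$$

Let $\sigma=\sqrt{1+\nu}$ and
$$T(y)=\arctan\Big(\sigma^{-1}\sum_i\big(f_i(y_i)-\mathbb Ef_i(\tilde Y_i)\big)\Big).$$
This function is bounded and monotone. By (b) and (c), $\mathbb ET(\tilde Y)-\mathbb ET(A)\le C\delta$.

Take independent copies of $\tilde Y$ and $A$, and replace $\tilde Y_i$ by $A_i$ for $i=1,\dots,N$ in turn. By (11), no replacement increases $\mathbb ET$.

Suppose $\sum_{j<i}g_j'\le\sigma$. At step $i$, the other summands then have total mean in $[-\sigma,0]$ and total variance at most $2\sigma^2$. The $i$th summand has absolute value at most $2$. By Chebyshev's inequality and (11), this step decreases $\mathbb ET$ by at least $cg_i'/\sigma$.

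Summing gives $\min\{1,\sum_ig_i'/\sigma\}\le C\delta$. For small $\delta$, this implies (10) with $\ell=1$, and $D\le\tau$ follows as before.

Now let each $\mathcal R^i$ be the graph of a map. Using that map as the kernel maximizes $q^i_{\theta,s}$ for all $\theta$ at once. Thus $D_i$ is the supremum over $\theta^i$ of the singleton values. Apply the singleton case to each $\theta\in\prod_i\Theta^i$ and take the supremum. This completes the proof of Lemma 2.

**Step 6: Constructing the certificates.** Set $\tau=C_0\delta\sqrt\ell$. If $\tau>\frac12$, the trivial certificates $\delta^i=1$, $\kappa^i=0$ give $\delta_{\rm comp}=1\le2\tau$. So assume $\tau\le\frac12$, and let $\zeta=\tau/(2N)$.

Let $F_i(z^i,u,s)$ be the supremum in (6) at local context $z^i$ and external input $u$, and let $D_i(z^i,u)=\inf_sF_i(z^i,u,s)$. By Asm. 2, $F_i$ is continuous in $(z^i,u)$, uniformly in $s$.

Choose a dense sequence of pairs $(z_n^i,u_n)$, and kernels $s_n$ that are $\zeta$-optimal at these pairs. At $z^i$, use the first pair $(u_n,s_n)$ whose value $F_i(z^i,u_n,s_n)$ is within $\zeta$ of the infimum over $n$. This defines a Borel interface and state mapping. By density, their value $F_i(z^i)$ satisfies
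$$F_i(z^i)\le D_i(z^i,u)+2\zeta\qquad\text{for every }u .$$

At any network context $z$, apply Lemma 2 with the input and state mapping of the given centralized refinement. It yields $\sum_iF_i(z^i)\le2\tau$. By Lemma 1, we have tilted SSRs with $\delta^i=\min\{1,F_i\}$ and $(\kappa^i)^2=4\tau F_i$. Inserting these in (3) gives $\delta_{\rm comp}\le2\tau+2\tau=4C_0\delta\sqrt\ell$. ∎

### C. Proof of Thm. 3

Let $k\ge7$ be the least positive integer with $k^k\ge1/\delta$. Put $n=\min\{N,k-3\}$ and $b=\delta\sqrt n$. Then $n\ge4$ and $n\ge\frac47\ell(N,\delta)$. Also $\delta<(n+2)^{-(n+2)}$, so $b\le n^{-n-1}$. We use $n$ copies of the following subsystem and $N-n$ one-state subsystems.

*The subsystem.* Let $\Theta^i=\{\pm1\}$. The kernels do not depend on the current state or input.

- The concrete next state is $0$ with probability $1-1/n$. For $\sigma=\pm1$, it is the pair $(\sigma,\theta^i)$ with probability $(1+b\sigma\theta^i)/(2n)$.
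- The abstract next state is $0$ with probability $1-2/n$, and each of $\pm1$ with probability $1/n$.

The outputs are $h(0)=0$, $h(\sigma,\cdot)=2\sigma$, and $\hat h(\hat x)=\hat x$. Both systems start at $0$. Two states are related if their outputs differ by at most $1$. So the concrete state $0$ is related to every abstract state, while $(\sigma,\cdot)$ is related only to $\sigma$.

*A centralized refinement.* Let $S\subset[n]=\{1,\dots,n\}$ be the set of nonzero concrete coordinates. The number $\Lambda_S=\prod_{i\in S}(1+b\sigma_i\theta^i)$ can be computed from the observed state. For $T\supset S$, let $w(T|S)$ be the probability of obtaining $T$ by adding each index outside $S$ independently with probability $1/(n-1)$.

The state mapping chooses $T\supset S$ with probability
$$\frac{w(T|S)+(\Lambda_S-1)\mathbf 1\{T=[n]\}}{\Lambda_S}.$$
These numbers sum to one. They are nonnegative because $w([n]|S)\ge n^{-n}\ge nb\ge1-\Lambda_S$. The mapping outputs $\sigma_i$ on $S$, independent fair signs $\sigma_i$ on $T\setminus S$, and $0$ elsewhere. The relation always holds.

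The probability of a triple $(S,T,(\sigma_i)_{i\in T})$ is
$$\mathbb P(S)\,2^{-|T|}\big[w(T|S)+(\Lambda_S-1)\mathbf 1\{T=[n]\}\big].$$
Summed over $S$, the first term gives exactly the abstract law. The second is carried by $T=[n]$, where it sums to
$$2^{-n}\Big[\prod_{i=1}^n(1+b\sigma_i\theta^i/n)-1\Big].$$
By the Cauchy–Schwarz inequality, the error for every $\theta$ is at most
$$\tfrac12\sqrt{(1+b^2/n^2)^n-1}\le b/\sqrt n=\delta .$$

*Local refinements.* Fix a context and a local refinement with error $\delta'$, possibly using a shared seed. We may assume that it outputs $\sigma_i$ on $S$, since this only increases $q_\theta$. Its other outputs are then the coordinates of a random vector $Z\in\{0,\pm1\}^n$ that is independent of the concrete next state and whose law does not depend on $\theta$.

Each $q_\theta$ is now a probability measure within $\delta'$ of the abstract law. Evaluating both at the zero vector gives
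$$\mathbb P(Z=0)\,\mathbb P(S=\emptyset)\ge(1-2/n)^n-\delta'\ge\tfrac1{16}-\delta' .$$

Let $B$ be the set of abstract vectors with one coordinate $+1$ and all others $0$. Let $q_+$ and $q_-$ correspond to $\theta=(1,\dots,1)$ and $\theta=(-1,\dots,-1)$. Since $\mathbb P(|S|=1)\ge\mathbb P(S=\emptyset)$,
$$2\delta'\ge q_+(B)-q_-(B)\ge b\,\mathbb P(|S|=1)\,\mathbb P(Z=0)\ge b\big(\tfrac1{16}-\delta'\big).$$
Therefore $\delta'\ge b/33\ge\delta\sqrt{\ell(N,\delta)}/44$. ∎

### D. Proof of Prop. 1

Here $q=\mathbf t$, so the tilt $r=d\mathbf t/d\hat{\mathbf t}$ gives $\mathsf d(r\hat{\mathbf t},q)=0$. Let $\phi_k$ and $\hat\phi_k$ be the component densities of $\mathbf t$ and $\hat{\mathbf t}$. By the Cauchy–Schwarz inequality,
$$\int r^2\,d\hat{\mathbf t}=\int\frac{(\sum_k\pi_k\phi_k)^2}{\sum_k\hat\pi_k\hat\phi_k}\le\sum_k\frac{\pi_k^2}{\hat\pi_k}\int\frac{\phi_k^2}{\hat\phi_k}=\sum_k\frac{\pi_k^2}{\hat\pi_k}\,e^{b_k^\top\Sigma_k^{-1}b_k}.$$
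Subtracting one and taking the supremum over $\theta$ proves the claim. ∎
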